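# When Is Inductive Bias a Hypothesis Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

Baxter's model of learning to learn takes a learner's bias to be a hypothesis space of small capacity that contains good solutions to most tasks in an environment. The theory explains how to find such a space if one exists. In this paper we ask when one exists and what it can look like, with no restriction on the family from which it is drawn.

We first consider environments whose tasks are randomly placed in $\mathbb R^d$, with Gaussian distortions and boundedly many positive modes. We prove that every hypothesis space of VC dimension $D$ is matched, to any fixed accuracy, by a single *linear* feature map whose rank does not depend on $d$. The rank is $2^{O(D)}$, which cannot be improved, and it is $O(D^2)$ if the tasks are translates of one another. It follows that one-shot nearest-neighbour learning under Gaussian distortions in a normed space can be captured by a hypothesis space of bounded VC dimension exactly when the space has cotype 2. In $\ell_p^d$ with $p>2$, one positive example can suffice while every useful hypothesis space has VC dimension $\Omega(d^{1-2/p})$.

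For arbitrary environments we determine the worst-case capacity needed to replace a learner by a hypothesis space. We also show that when inputs are atomless, any learner can be replaced by empirical risk minimization over a space of unbounded capacity.

## 1. Introduction

A learner that succeeds from few examples must have known something beforehand. Baxter (2000) gave this knowledge a precise form. Tasks are drawn from an *environment*, and a good bias is a hypothesis space with two properties: it contains an accurate hypothesis for most tasks, and its capacity is small. He then bounded the number of tasks and examples needed to select such a space from a given family. His main application was feature learning, motivated by the classical belief that real problems possess a few "strong features".

The model leaves two questions open. Does an environment that is easy to learn always have a good bias in this sense? And when it does, must the bias come from strong features? Neither can be settled by studying one family of hypothesis spaces, since another family might do better.

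Character recognition shows what is at stake. Describe a character by the positions of $d$ control points. Each written copy perturbs all the positions slightly, while a different but similar character moves one of them a long way. One copy is enough to learn the character: accept a new input if none of its control points has moved far. It is natural to expect that some preprocessing could remove the small perturbations and leave a simple classification problem. We prove that no preprocessing can. Whatever features and output functions are used, the resulting hypothesis space is either little better than guessing or has VC dimension nearly linear in $d$.

This is a special case of a structure theorem. Informally, our conclusions are as follows.

- If tasks are randomly placed and examples are distorted by Gaussian noise, then *any* good bias implies the existence of strong features. These are shared by all tasks, they are linear, and their number does not depend on the input dimension.

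- Such features need not exist even when one example suffices for learning. For nearest-neighbour learning in a normed space, their existence is decided by the cotype of the space.

- In an arbitrary environment, the worst-case capacity needed to replace an $m$-example learner by a hypothesis space is of order $m(1+I)$, where $I$ is the information that one unlabelled input carries about the task.

The main tool is an inequality that bounds the total sensitivity of a bias, summed over all directions of the input space, by its capacity.

### 1.1 Related Work

- **Bias learning.** Bounds following Baxter (2000) compare the learner with the best member of a given family of representations or priors (Pentina & Lampert, 2014; Maurer, Pontil, & Romera-Paredes, 2016; Aliakbarpour et al., 2024). Y. Alon et al. (2024) likewise require the output to have finite VC dimension. Our results concern the benchmark itself, so they apply with unlimited training tasks. Models that learn an algorithm (Maurer, 2005), or a bias that depends on the new task's inputs (Denevi, Pontil, & Ciliberto, 2020), escape our lower bounds.

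- **Limits of linear output functions.** Ben-David, Eiron, and Simon (2002) and Kamath, Montasser, and Srebro (2020) give learnable classes that linear functions of few features cannot represent. Those classes are themselves good biases in Baxter's sense. Here the hypothesis space is arbitrary.

- **Partial concept classes.** The closest earlier result is due to N. Alon, Hanneke, Holzman, and Moran (2021), who found a partial class of VC dimension one that no total class of finite VC dimension can replace. The preprint *Separating online and private learnability using random graphs* (2026) obtains the optimal order $\log N$ for total extensions of classes of Littlestone dimension one on $N$ points, together with a direct-sum version. N. Alon et al. (2026) bound the cardinality of approximate extensions. In the two VC dimension bounds, one total class must serve every realizable distribution. In Baxter's model the class may depend on the environment and may err on a constant fraction of tasks and inputs. Our lower bounds allow both. We know of no earlier description of the hypothesis spaces that do succeed.

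- **Sketching.** Theorem 1 is similar in spirit to the reduction of streaming algorithms to linear sketches by Li, Nguyen, and Woodruff (2014). Theorem 4 is similar to the characterization of sketchable norms by Andoni, Krauthgamer, and Razenshteyn (2018). The environment in Theorem 6, and the step-by-step comparison in its proof, adapt the gap-$\ell_\infty$ problem of Bar-Yossef et al. (2004). Communication lower bounds do not directly give our results: converting VC dimension to communication costs a factor of the mutual information between task and input (Jain & Zhang, 2009), which here grows with $d$.

- **Borrowed techniques.** The form of Theorem 3 is suggested by the theorems of Sazonov (1958) and Pietsch (1967). Its change-of-measure step is that of Russo and Zou (2016). We estimate norms by random projection (Johnson & Lindenstrauss, 1984). Theorem 5 is a standard rejection-sampling argument, as in Harsha et al. (2010). That empirical risk minimization can succeed without uniform convergence is discussed by Shalev-Shwartz et al. (2010).

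### 1.2 Overview of the Paper

Section 2 defines the model. Section 3 states the structure theorem and applies it to learning from one example. Section 4 treats arbitrary environments, and Section 5 lists what remains open. The longer proofs are in the appendices.

The letter $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural unless marked, and $0<\varepsilon\le 1/2$ throughout.

| Symbol | Description |
|---|---|
| $P$, $Q$ | Task, environment |
| $\mathrm{er}_Q(\mathcal H)$ | Error of the hypothesis space $\mathcal H$ |
| $D(\mathcal H)$ | Gaussian dimension of $\mathcal H$ |
| $\theta=(\mu_+,\mu_-)$, $v$ | Shape and position of a task |
| $M$, $R$, $\sigma$ | Number of positive modes, radius of shapes, spread of positions |
| $g$ | Standard Gaussian vector in $\mathbb R^d$ |
| $\mathrm{er}_Q(B)$ | Best error attainable from the linear features $B$ |
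| $\lvert w\rvert_A$ | The seminorm $(w^\top Aw)^{1/2}$, for $A\succeq0$ |

## 2. The Model

### 2.1 Environments and Hypothesis Spaces

The input space $X$ is a separable metric space. A *task* is a distribution $P$ on $X\times\{\pm1\}$, and an *environment* is a distribution $Q$ on tasks. A *hypothesis* is a measurable function $h\colon X\to[-1,1]$. Its loss on $(x,y)$ is $(1-yh(x))/2$, and its expected loss is $\mathrm{er}_P(h)$. For Boolean ($\pm1$-valued) hypotheses this is the misclassification probability. As in Baxter (2000), the error of a hypothesis space is

$$\mathrm{er}_Q(\mathcal H):=\mathbb E_{P\sim Q}\inf_{h\in\mathcal H}\mathrm{er}_P(h).$$

A *learner* $\mathcal A$ maps a training set $z$ of $m$ examples to a hypothesis, with $\mathcal A(z)(x)$ jointly measurable. Its error in the environment is $\mathbb E_{P\sim Q}\mathbb E_{z\sim P^m}\mathrm{er}_P(\mathcal A(z))$.

### 2.2 The Size of a Hypothesis Space

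**Definition 1.** *The* Gaussian dimension *of $\mathcal H$ is*

$$D(\mathcal H):=\sup\Big(\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n a_i\xi_ih(x_i)\Big)^2,$$

*where the $\xi_i$ are independent standard Gaussians and the outer supremum is over all $n$, all $x_1,\dots,x_n\in X$ and all unit vectors $a\in\mathbb R^n$.*

This one quantity covers the usual ways of controlling capacity. The following bounds are standard consequences of Dudley's entropy integral, Gaussian comparison and the Donsker–Varadhan inequality (Boucheron, Lugosi, & Massart, 2013; Vershynin, 2018).

1. For Boolean $\mathcal H$, $\frac2\pi\mathrm{VCdim}(\mathcal H)\le D(\mathcal H)\le C\,\mathrm{VCdim}(\mathcal H)$.
2. Let $\mathcal C(\delta,\mathcal H_l)$ be Baxter's capacity, the supremum over $P$ of the $L^1(P)$ covering number of the loss class at scale $\delta$. If $\log\mathcal C(\delta,\mathcal H_l)\le p\log(b/\delta)$ for all $\delta\le1$, where $b\ge2$, then $D(\mathcal H)\le Cp\log b$.
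3. Suppose $\mathcal H$ consists of linear functions of norm at most $b$, applied to features of norm at most one and followed by a fixed 1-Lipschitz squashing function. Then $D(\mathcal H)\le b^2$.
4. If $\mathcal H$ consists of the means of distributions over hypotheses that lie within relative entropy $b$ of a fixed prior, then $D(\mathcal H)\le2b$.

By Jensen's inequality, uniform random signs $\zeta_i$ satisfy

$$\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\zeta_ih(x_i)\le\sqrt{\frac{\pi D(\mathcal H)}{2n}}.\tag{1}$$

### 2.3 Distortion Environments

**Definition 2.** *A* shape *is a pair $\theta=(\mu_+,\mu_-)$ of distributions on the ball of radius $R\le\infty$ in $\mathbb R^d$, where $\mu_+$ is supported on at most $M$ points. For $v\in\mathbb R^d$, the task $P_{\theta,v}$ draws a uniform label $y$ and the input*

$$x=v+u+g,\qquad u\sim\mu_y,\quad g\sim N(0,I_d)\text{ independent}.$$

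*A* distortion environment *draws $\theta$ from an arbitrary distribution on shapes and, independently, $v\sim N(0,\sigma^2I_d)$, where $\sigma\ge\sqrt d$.*

In the character example, $v$ is the character, $g$ is the writer's distortion, $\mu_+$ lists the accepted variants and $\mu_-$ describes the near misses. The distribution $\mu_-$ is unrestricted, and different tasks may have unrelated shapes. The condition on $\sigma$ says that the environment does not reveal in advance where a task will be.

For a linear map $B$ on $\mathbb R^d$, let $\beta_\theta(B)$ be the Bayes error of predicting $y$ from $Bx$ under $P_{\theta,v}$. It does not depend on $v$. Define

$$\mathrm{er}_Q(B):=\mathbb E_\theta\,\beta_\theta(B).$$

We shall often use the fact that, for measurable $F$ with $|F|\le1$,

$$|\mathbb EF(a+g)-\mathbb EF(a'+g)|\le|a-a'|.\tag{2}$$

## 3. Linear Features

### 3.1 The Structure Theorem

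**Theorem 1.** *Let $Q$ be a distortion environment and $\mathcal H$ any hypothesis space, with $D=D(\mathcal H)<\infty$. In each of the following cases there is a linear map $B$ of rank at most $k$ such that*

$$\mathrm{er}_Q(B)\le\mathrm{er}_Q(\mathcal H)+\varepsilon .$$

*(a) If $\sigma\ge CR/\varepsilon$, one may take $k=\exp\big(C(1+D)/\varepsilon^2\big)\log(2M)$.*

*(b) If $Q$ has at most $r$ shapes, one may take $k=Cr(1+D)^2\varepsilon^{-4}\log(2M/\varepsilon)$.*

*Proof.* See Appendix B. □

Conversely, a few linear features always yield a hypothesis space whose capacity does not depend on $d$.

**Theorem 2.** *Let $Q$ be a distortion environment, let $B$ have rank $k\ge1$, and put $N=M(2k/\varepsilon)^{2k}$. There is a Boolean class $\mathcal G$ with $\mathrm{VCdim}(\mathcal G)\le N$ and*

$$\mathrm{er}_Q(\mathcal G\circ B)\le\mathrm{er}_Q(B)+\varepsilon.$$

*If $Q$ has at most $r$ shapes, one may instead take $\mathrm{VCdim}(\mathcal G)\le1+\log_2(rN)$.*

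*Proof.* See Appendix C. □

Some comments on these theorems are in order.

1. No bound involves $d$. For fixed $M$ and widely spread tasks, the errors attainable with bounded capacity are therefore the same as those attainable with boundedly many linear features. With one shape, the least VC dimension and the least rank are polynomially related, up to an additive $\varepsilon$ in the error.

2. Nothing is assumed about the form of $\mathcal H$. Its members may be discontinuous, and they need not share any features.

3. The exponential in (a) is necessary. Take $\mu_+=\delta_0$ and $\mu_-=\delta_{Ke_i}$, with $i$ uniform on $\{1,\dots,d\}$. Thresholds on single coordinates have VC dimension $O(\log d)$ and error $\Pr(\xi_1>K/2)$. A map $B$ of rank $k$ may be taken to have orthonormal rows, so that $\mathbb E_i|Be_i|^2=k/d$. By (2), $\mathrm{er}_Q(B)\ge\frac12-\frac K4\sqrt{k/d}$. For fixed $K$, matching the thresholds requires $k=\Omega(d)$.

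4. The coordinates need not be the observed ones. If the learner sees an injective measurable rendering of $x$, such as an image, the theorems hold with features that are linear in the underlying coordinates. Lower bounds on capacity hold for every measurable rendering.

### 3.2 The Trace Inequality

A *selection* is a measurable map $(\theta,v)\mapsto h_{\theta,v}\in\mathcal H$ with countable range. The tasks $P_{\theta,v}$ have densities, so they are separable in total variation. Partitioning them into countably many sets of small diameter gives a selection whose error is within $\varepsilon$ of $\inf_h\mathrm{er}_{P_{\theta,v}}(h)$ for every task. In the proofs we replace $\mathcal H$ by the range of the selection. This does not increase $D(\mathcal H)$, and it makes all suprema measurable.

Given a selection, define

$$\varphi_\theta(t):=\mathbb E_v\,h_{\theta,v}(v+t),\qquad\psi_\theta(u):=\mathbb E_g\,\varphi_\theta(u+g).$$

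Thus $\psi_\theta(u)$ is the average response to a distorted input at offset $u$ from the task's position, and

$$\mathbb E_v\,\mathrm{er}_{P_{\theta,v}}(h_{\theta,v})=\mathrm{er}_{P_{\theta,0}}(\varphi_\theta)=\tfrac12-\tfrac14\big(\mathbb E_{\mu_+}\psi_\theta-\mathbb E_{\mu_-}\psi_\theta\big).\tag{3}$$

**Theorem 3.** *For every selection and every shape $\theta$ there is a matrix $A_\theta\succeq0$ such that*

$$\operatorname{tr}A_\theta\le T:=\big(1+\sqrt{D(\mathcal H)}\big)^2\quad\text{and}\quad|\psi_\theta(u)-\psi_\theta(u')|\le|u-u'|_{A_\theta}\quad\text{for all }u,u'.$$

*Proof.* See Appendix A. □

Gaussian smoothing alone gives this Lipschitz bound with the identity matrix, whose trace is $d$. The theorem replaces the dimension of the input by the dimension of the bias.

In particular, suppose there is one shape and $\mu_+=\delta_0$. Since $\mathbb E|u|_A\le(\operatorname{tr}A\cdot\|\mathbb Euu^\top\|_{\rm op})^{1/2}$, equation (3) shows that every hypothesis space satisfies

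$$\mathrm{er}_Q(\mathcal H)\ge\frac12-\frac{1+\sqrt{D(\mathcal H)}}4\,\big\|\mathbb E_{u\sim\mu_-}uu^\top\big\|_{\rm op}^{1/2}.\tag{4}$$

### 3.3 Learning from One Example

Let $E$ be a finite-dimensional normed space. Its *Gaussian cotype 2 constant* is the least $\kappa$ such that

$$\sum_i\|x_i\|^2\le\kappa^2\,\mathbb E\Big\|\sum_i\xi_ix_i\Big\|^2$$

for all finite sequences in $E$. A Banach space has cotype 2 if and only if these constants are bounded over its finite-dimensional subspaces (Ledoux & Talagrand, 1991, chapter 9).

**Definition 3.** *A $K$-separated environment in $E$ is a distortion environment with one shape and $\mu_+=\delta_0$, observed through a linear map $L\colon\mathbb R^d\to E$ such that $\mathbb E\|Lg\|^2\le1$ and $\|Lu\|\ge K$ for $\mu_-$-almost every $u$.*

In such an environment the distortions have norm about one and the near misses have norm at least $K$.

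**Theorem 4.** *Let $E$ have Gaussian cotype 2 constant $\kappa$.*

*(a) One learner has error at most $2^{-m}+8/K^2$ from $m$ examples in every $K$-separated environment in $E$. It uses only one positive example.*

*(b) There is a $K$-separated environment in $E$ in which every hypothesis space satisfies*

$$\mathrm{er}_Q(\mathcal H)\ge\frac12-\frac{K\big(1+\sqrt{D(\mathcal H)}\big)}{2\kappa}.$$

*(c) Every $K$-separated environment in $E$ has a Boolean hypothesis space with error at most $16/K^2+\varepsilon$ and VC dimension at most $Ck\log(k/\varepsilon)$, where $k=\big\lceil C\big(1+\frac\kappa{K\varepsilon}\big)^4\log\frac1\varepsilon\big\rceil$.*

*Proof.* (a) Store the first positive example, and accept the inputs at distance less than $K/2$ from it. If $g_0$ is its distortion, a mistake requires $\|L(g-g_0)\|\ge K/2$. By Markov's inequality this has probability at most $8/K^2$. The training set has no positive example with probability $2^{-m}$.

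(b) Choose nonzero $x_1,\dots,x_d\in E$ with $\mathbb E\|\sum_i\xi_ix_i\|^2=1$ and $s:=\sum_i\|x_i\|^2\ge\kappa^2/2$. Put $Le_i=x_i$, and let $u=Ke_i/\|x_i\|$ with probability $\|x_i\|^2/s$. Then $\|Lu\|=K$ and $\mathbb Euu^\top=(K^2/s)I_d$. Apply (4) to $\mathcal H\circ L$, whose Gaussian dimension is at most $D(\mathcal H)$.

(c) See Appendix C. □

Fix $K\ge8$. By (b) and (c), *a Banach space has cotype 2 if and only if all $K$-separated environments in its finite-dimensional subspaces have hypothesis spaces of error at most $1/3$ and uniformly bounded VC dimension.*

The spaces $\ell_p$ with $1\le p\le2$ have cotype 2. For $2<p<\infty$, the coordinate vectors of $\ell_p^d$ give $\kappa^2\ge d^{1-2/p}/p$. For fixed $p$ and $K$, any constant advantage over guessing then requires VC dimension $\Omega(d^{1-2/p})$. In $\ell_\infty^d$ the same vectors give $\Omega(d/\log d)$, which is the character example of the introduction.

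## 4. Arbitrary Environments

### 4.1 Upper and Lower Bounds on Capacity

Let $I(Q)$ be the mutual information between a task $P\sim Q$ and one unlabelled input drawn from it. It is zero when all tasks share their input distribution.

**Theorem 5.** *If a learner has error $\eta$ in $Q$ from $m\ge1$ examples, then there is a finite $\mathcal H$ with*

$$\mathrm{er}_Q(\mathcal H)\le\eta+\varepsilon\quad\text{and}\quad\log|\mathcal H|\le Cm\big(1+I(Q)\big)/\varepsilon.$$

*Proof.* See Appendix D. □

The next theorem shows that this order is optimal. An artificial separation between learners and hypothesis spaces is easy to arrange, by letting one input spell out the labelling function. In the environment below, however, the learner succeeds no matter how the examples of a task are reweighted. The lower bound also holds for Baxter's capacity at a single constant scale.

**Theorem 6.** *For all integers $b,d\ge1$ there is a noise-free environment with $I(Q)\le d\log5$ and the following properties.*

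*(a) One learner has expected error at most $b/m$ from $m$ examples on every distribution whose support lies within that of a task.*

*(b) Every $\mathcal H$ with $\mathrm{er}_Q(\mathcal H)<\frac12-\gamma$, where $\gamma>0$, satisfies $D(\mathcal H)\ge\gamma^2bd/3$ and $\log\mathcal C(\gamma/5,\mathcal H_l)\ge\gamma^2bd/13$.*

*Proof.* Let $X=\{1,\dots,b\}\times\mathbb Z_5^d$. A task is specified by independent uniform $v_1,\dots,v_b\in\mathbb Z_5^d$, and labels are uniform. A positive input is $(j,v_j+\omega)$, with $j$ and $\omega\in\{0,1\}^d$ uniform. A negative input is $(j,v_j+\omega^{i\to3})$, where $i$ is uniform and $\omega^{i\to s}$ denotes $\omega$ with coordinate $i$ set to $s$. Since $j$ is independent of the task, $I(Q)\le d\log5$.

(a) The learner stores one positive example from each block $j$ in which it has seen one. It accepts an input if that input differs from the stored example of its block by $-1$, $0$ or $1$ in every coordinate, and it rejects all other inputs. It errs only on positive inputs in blocks with no stored example. If the positive inputs of block $j$ have mass $q_j$, the expected error is $\sum_jq_j(1-q_j)^m\le b/m$.

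(b) Choose hypotheses $h_v\in\mathcal H$ with average error below $\frac12-\gamma$, and let $p(s):=\mathbb E\,h_v(j,v_j+\omega^{i\to s})$. Then

$$4\gamma<\tfrac12\big(p(0)+p(1)\big)-p(3)=\tfrac12\big(p(0)-p(1)\big)+\big(p(1)-p(2)\big)+\big(p(2)-p(3)\big).$$

Hence $p(s)-p(s+1)\ge8\gamma/5$ for some $s\in\{0,1,2\}$.

Now draw independent uniform $w_j\in\mathbb Z_5^d$ and $\omega_j\in\{0,1\}^d$, and put $v_j=w_j-\omega_j$. The $v_j$ are uniform and independent of the $\omega_j$. The point $x_{ji}:=(j,w_j+se_i)$ has offset $s+\omega_{ji}$ from $v_j$ in coordinate $i$. Therefore

$$\mathbb E\,\frac1{bd}\sum_{j,i}(-1)^{\omega_{ji}}h_v(x_{ji})=\frac{p(s)-p(s+1)}2\ge\frac{4\gamma}5 .$$

The points $x_{ji}$ depend only on $w$. So for some $w$, the Rademacher average of $\mathcal H$ on these $bd$ points is at least $4\gamma/5$. The bound on $D(\mathcal H)$ follows from (1).

For the second bound, give these points equal mass and label $+1$. A $\gamma/5$-cover of the loss class of size $N$ gives a $2\gamma/5$-cover of $\mathcal H$ in $L^1$, whose members may be clipped to $[-1,1]$. The maximal inequality for finite classes then gives $4\gamma/5\le2\gamma/5+\sqrt{2\log N/(bd)}$. □

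With $m=100b$, the learner has error at most $0.01$, while every hypothesis space with error below $0.4$ has dimension $\Omega(m(1+I(Q)))$. Thus Baxter's identification of bias with a hypothesis space loses at most a factor of order $1+I(Q)$ at fixed accuracy, and this loss can occur.

### 4.2 Hypothesis Spaces of Unbounded Capacity

One might conclude that empirical risk minimization cannot express the learners above. The following theorem shows that it can, even with adversarial tie-breaking.

**Theorem 7.** *Suppose almost every task in $Q$ has an atomless input distribution, and some learner has error $\eta$ from $m\ge1$ examples. Then there are a Boolean hypothesis space $\mathcal H$ and a sample size $N\le Cm^2\varepsilon^{-3}\log(1/\varepsilon)$ such that*

$$\mathbb E_{P\sim Q}\,\mathbb E_{z\sim P^N}\sup\big\{\mathrm{er}_P(h):h\text{ minimizes the empirical loss on }z\text{ over }\mathcal H\big\}\le\eta+\varepsilon .$$

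*Proof.* See Appendix D. The expectation may be read as an outer expectation. □

Applied to Theorem 4(b), this gives a hypothesis space over which every empirical risk minimizer learns from a number of examples independent of the dimension. No distribution-free bound in terms of $D(\mathcal H)$ can certify this, for that space or any other.

## 5. Conclusion

We have studied which environments admit a bias of the kind that Baxter's model seeks. In distortion environments, a hypothesis space of bounded capacity exists precisely when boundedly many linear features suffice. The belief in strong features is therefore no extra assumption there. The same result identifies environments that can be learnt from one example but have no small hypothesis space, whatever family the bias learner is given.

Several questions remain.

- **The exponent.** We do not know whether the square in Theorem 1(b) is necessary, or what the best dependence on $\varepsilon$ and $M$ is.
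- **Other distortions.** Theorems 1 and 4 use Gaussian noise. Arbitrary bounded distortions may require a geometric condition stronger than cotype 2.
- **Weaker notions of capacity.** Real-valued classes whose uniform convergence is slower than $n^{-1/2}$ are covered by Theorem 6 but not by Theorem 1. We have not treated distribution-dependent capacity.

## Appendix A. Proof of Theorem 3

We drop $\theta$ from the notation and put $x=v+g$. Differentiating the Gaussian density gives

$$\nabla\psi(u)=\mathbb E\big[g\,\varphi(u+g)\big]=\mathbb E\big[g\,h_v(x+u)\big].\tag{5}$$

The vectors $x$ and $g$ are nearly independent: their mutual information is

$$I(x;g)=\tfrac d2\log(1+\sigma^{-2})\le\tfrac12 .$$

### A.1 Bounding Several Gradients at Once

Fix $u_1,\dots,u_n\in\mathbb R^d$ and a unit vector $a\in\mathbb R^n$. Let $G$ be the $d\times n$ matrix with columns $a_i\nabla\psi(u_i)$. By the singular value decomposition, there is a $d\times n$ matrix $W$ with $\|W\|_{\rm op}\le1$ and $\operatorname{tr}\big((GG^\top)^{1/2}\big)=\operatorname{tr}(W^\top G)$. By (5),

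$$\operatorname{tr}\big((GG^\top)^{1/2}\big)=\mathbb E\sum_ia_i(W^\top g)_i\,h_v(x+u_i)\le\mathbb EF(x,g),$$

where

$$F(x,g):=\sup_{h\in\mathcal H}\sum_ia_i(W^\top g)_i\,h(x+u_i).$$

Fix $x$ and let $g'$ be a fresh standard Gaussian vector. The covariance of $W^\top g'$ is at most $I_n$. Adding an independent centred Gaussian vector makes it standard, and by Jensen's inequality this does not decrease the expected supremum. Hence $\mathbb EF(x,g')\le\sqrt{D(\mathcal H)}$.

The function $F(x,\cdot)$ is 1-Lipschitz, so Gaussian concentration gives $\log\mathbb Ee^{F(x,g')}\le\sqrt{D(\mathcal H)}+\frac12$. The Donsker–Varadhan inequality now yields

$$\mathbb EF(x,g)\le I(x;g)+\log\mathbb Ee^{F(x,g')}\le1+\sqrt{D(\mathcal H)}=\sqrt T.$$

Let $\mathcal K$ be the closed convex hull of the matrices $\nabla\psi(u)\nabla\psi(u)^\top$. It is compact, by (2). The matrices $GG^\top$ are exactly the finite convex combinations of these matrices, so

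$$\operatorname{tr}(\Sigma^{1/2})\le\sqrt T\qquad\text{for all }\Sigma\in\mathcal K.\tag{6}$$

### A.2 Choosing the Matrix

For $\delta>0$, let $\Sigma$ maximize $\operatorname{tr}\big((\Sigma+\delta I_d)^{1/2}\big)$ over $\mathcal K$, and put $S=(\Sigma+\delta I_d)^{1/2}$. The derivative at $\Sigma$ in the direction $\nabla\psi(u)\nabla\psi(u)^\top-\Sigma$ is nonpositive. Together with (6), this gives

$$\nabla\psi(u)^\top S^{-1}\nabla\psi(u)\le\operatorname{tr}(S^{-1}\Sigma)\le\operatorname{tr}(\Sigma^{1/2})\le\sqrt T$$

for every $u$. By the Cauchy–Schwarz inequality, $\langle\nabla\psi(u),w\rangle^2\le w^\top A_\delta w$ for all $u$ and $w$, where $A_\delta:=\sqrt T\,S$. Also $\operatorname{tr}A_\delta\le T+d\sqrt{\delta T}$. Take a limit point of $A_\delta$ as $\delta\to0$, and integrate the gradient along the segment from $u$ to $u'$. □

## Appendix B. Proof of Theorem 1

Theorem 3 gives a separate seminorm for each shape. We first find one that serves all shapes, and then turn it into a feature map.

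### B.1 A Common Seminorm

**Lemma 8.** *Let $\Omega\subseteq\mathbb R^d$. Suppose $\|\mathbb Eww^\top\|_{\rm op}\ge1/N$ for every finitely supported distribution on $\Omega$. Then there is $A\succeq0$ with $\operatorname{tr}A=N$ and $|w|_A\ge1$ for all $w\in\Omega$.*

*Proof.* For $\Sigma\succeq0$, the maximum of $\operatorname{tr}(A\Sigma)$ over $A\succeq0$ of trace $N$ is $N\|\Sigma\|_{\rm op}$. For finite $\Omega$ the claim therefore follows from the minimax theorem. The general case follows by compactness of the set of such $A$. □

**Lemma 9.** *Suppose $\sigma\ge8R/\varepsilon$. For every selection there is $A\succeq0$ with $\operatorname{tr}A\le\exp(CT/\varepsilon^2)$ such that*

$$|\psi_\theta(u+w)-\psi_\theta(u)|\le\varepsilon$$

*for all shapes $\theta$, all $|u|\le R$ and all $|w|_A<1$.*

*Proof.* Let $\Omega$ be the set of $w$ for which the inequality fails for some $\theta$ and some $|u|\le R$. Call such a pair $(\theta,u)$ a witness for $w$. Put

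$$n=\lceil256T/\varepsilon^2\rceil,\qquad N=64\cdot4^nT/\varepsilon^2.$$

By Lemma 8, it suffices to rule out a finitely supported distribution on $\Omega$ with $\mathbb Eww^\top\preceq I_d/N$. Suppose there is one. We use it to construct $n$ points on which $\mathcal H$ violates (1).

For each $\zeta\in\{\pm1\}^n$, independently draw $w_\zeta$ from this distribution. Let $(\theta_\zeta,u_\zeta)$ be its witness, and write $\psi_\zeta$ and $A_\zeta$ for $\psi_{\theta_\zeta}$ and $A_{\theta_\zeta}$. Write

$$\psi_\zeta(u_\zeta+w_\zeta)-\psi_\zeta(u_\zeta)=s_\zeta\Delta_\zeta,\qquad s_\zeta\in\{\pm1\},\quad\Delta_\zeta>\varepsilon,$$

and let $b_\zeta\in[-1,1]$ be the midpoint of these two values of $\psi_\zeta$. Define

$$x_i:=\sum_{\zeta:\,\zeta_i=s_\zeta}w_\zeta,\qquad i=1,\dots,n.$$

By Theorem 3,

$$\big|\psi_\zeta(u_\zeta+x_i)-b_\zeta-\zeta_i\Delta_\zeta/2\big|\le\sum_{\zeta'\ne\zeta}|w_{\zeta'}|_{A_\zeta}.$$

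Each $w_{\zeta'}$ in the sum is independent of $A_\zeta$, so the right side has expectation at most $2^n\sqrt{T/N}=\varepsilon/8$. The average of $|\sum_i\zeta_i|/n$ over $\zeta$ is at most $1/\sqrt n$. Hence some outcome of the draws satisfies

$$V:=2^{-n}\sum_\zeta\frac1n\sum_i\zeta_i\,\psi_\zeta(u_\zeta+x_i)\ge\frac\varepsilon2-\frac1{\sqrt n}-\frac\varepsilon8.\tag{7}$$

Fix this outcome, and let

$$F_\zeta(a):=\sup_{h\in\mathcal H}\frac1n\sum_i\zeta_ih(a+x_i)\in[-1,1].$$

By the definition of $\psi_\zeta$, the term of $V$ indexed by $\zeta$ is at most $\mathbb EF_\zeta(v+g+u_\zeta)$. By (2), rescaled, this is at most $\mathbb EF_\zeta(v+g)+R/\sigma$. Averaging over $\zeta$ and applying (1) gives

$$V\le\sqrt{\frac{\pi D(\mathcal H)}{2n}}+\frac\varepsilon8.\tag{8}$$

Inequalities (7) and (8) imply $\varepsilon/4\le2\sqrt{T/n}\le\varepsilon/8$, a contradiction. □

### B.2 From a Seminorm to Features

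We use the following bound (Laurent & Massart, 2000, Lemma 1). If $a_i\ge0$, then with probability at least $1-2e^{-s}$,

$$\Big|\sum_ia_i(\xi_i^2-1)\Big|\le2\|a\|_2\sqrt s+2\|a\|_\infty s.\tag{9}$$

**Lemma 10.** *Let $A\succeq0$ have trace at most $\tau$, where $\tau\ge1$. There is a random linear map $B$ of rank at most $C\tau^2\log(6M/\varepsilon)$, whose distribution depends only on $A,\tau,M,\varepsilon$, with the following property. Let $\theta$ be a shape, let $\varphi\colon\mathbb R^d\to[-1,1]$ be measurable, and put $\psi(u)=\mathbb E\varphi(u+g)$. Suppose $|\psi(u+w)-\psi(u)|\le\varepsilon$ whenever $|u|\le R$ and $|w|_A<1$. Then*

$$\mathbb E\beta_\theta(B)\le\mathrm{er}_{P_{\theta,0}}(\varphi)+2\varepsilon.$$

*Proof.* The map keeps the large eigendirections of $A$ exactly and records only distances in the remaining directions. Put

$$s=\log(6M/\varepsilon),\qquad c=\tfrac1{50},\qquad\lambda=\frac{c^2}{\tau s},\qquad k=\Big\lceil\frac{\tau^2s}{c^2}\Big\rceil.$$

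Let $\Pi$ be the orthogonal projection onto the eigenvectors of $A$ with eigenvalue above $\lambda$. Its rank is at most $\tau/\lambda\le k$. Put $A'=A(I_d-\Pi)$ and $S=k^{-1/2}\Gamma(A')^{1/2}$, where $\Gamma$ is a $k\times d$ standard Gaussian matrix. Define $Bt=(\Pi t,St)$, which has rank at most $2k$.

*Estimating distances.* Fix $w\in\mathbb R^d$ and put $q=|w|_{A'}^2$. The variable $w^\top A'g$ is Gaussian with variance at most $\lambda q$, and $\operatorname{tr}(A'^2)\le\lambda\tau$. By the Gaussian tail bound and (9), with probability at least $1-4e^{-s}$,

$$\big||w+g|_{A'}^2-\operatorname{tr}A'-q\big|\le2\sqrt{2\lambda qs}+2\sqrt{\lambda\tau s}+2\lambda s\le\frac q{16}+3c.$$

The last step uses $2\sqrt{2\lambda qs}\le q/16+32\lambda s$.

Given $g$, the variable $|S(w+g)|^2$ is distributed as $|w+g|^2_{A'}\,\chi^2_k/k$. By (9), $|\chi_k^2/k-1|\le4c/\tau$ with probability at least $1-2e^{-s}$. So with probability at least $1-6e^{-s}$,

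$$\big||S(w+g)|^2-\operatorname{tr}A'-q\big|\le(1+4c)\Big(\frac q{16}+3c\Big)+4c(1+q)\le\frac{q+1}4.\tag{10}$$

*The output function.* Let $c_1,c_2,\dots$ be the atoms of $\mu_+$. Given $t$, let $J$ be the first index $j$ with

$$|S(t-c_j)|^2-\operatorname{tr}A'\le\tfrac14.$$

If there is no such index, output $-1$. Otherwise output

$$\mathbb E_{g'}\,\varphi\big(\Pi t+(I_d-\Pi)(c_J+g')\big),$$

where $g'$ is a fresh standard Gaussian vector. The output is a function of $Bt$.

*Its error.* Fix $|u|\le R$ and take $t=u+g$. With probability at least $1-\varepsilon$, inequality (10) holds for all the vectors $w=u-c_j$. On this event, $J$ exists if $u$ is an atom of $\mu_+$. Moreover, whenever $J$ exists, $|u-c_J|_{A'}^2\le2/3$.

Both this event and $J$ depend only on $\Gamma$ and $(I_d-\Pi)g$, which are independent of $\Pi g$. Condition on them. If $J$ exists, the mean output is

$$\psi\big(u+(I_d-\Pi)(c_J-u)\big).$$

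The displacement from $u$ has $A$-seminorm $|c_J-u|_{A'}$, so on the event this mean is within $\varepsilon$ of $\psi(u)$. If $J$ does not exist, the output is $-1\le\psi(u)$.

The unconditional mean output is therefore at most $\psi(u)+3\varepsilon$ for every $|u|\le R$, and at least $\psi(u)-3\varepsilon$ at the atoms of $\mu_+$. As in (3), the expected error exceeds that of $\varphi$ by at most $6\varepsilon/4$. □

### B.3 Completing the Proof

Take a selection that is within $\varepsilon$ of optimal on every task. By (3),

$$\mathbb E_\theta\,\mathrm{er}_{P_{\theta,0}}(\varphi_\theta)\le\mathrm{er}_Q(\mathcal H)+\varepsilon.$$

For (a), apply Lemma 10 to the matrix of Lemma 9. The distribution of $B$ is the same for all shapes, so $\mathbb E\,\mathrm{er}_Q(B)\le\mathrm{er}_Q(\mathcal H)+3\varepsilon$. Some outcome of $B$ attains this bound.

For (b), apply Lemma 10 to each shape separately, with $A=A_\theta/\varepsilon^2$ and $\tau=T/\varepsilon^2$. Fix a good outcome for each shape and concatenate the $r$ maps.

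In both cases, replacing $\varepsilon$ by $\varepsilon/3$ and using $T\le2(1+D)$ gives the theorem. □

## Appendix C. Proofs of Theorems 2 and 4(c)

### C.1 Proof of Theorem 2

We may assume that $B$ has orthonormal rows, so that $Bg$ is standard Gaussian in $\mathbb R^k$. Put $\rho=\sqrt{k/\varepsilon}$ and $\Lambda=(\varepsilon/k)\mathbb Z^k$. Since $\Pr(|Bg|>\rho)\le\varepsilon$, rejecting inputs outside the $M$ balls of radius $\rho$ around the projected positive modes increases the error by at most $\varepsilon/2$. These balls meet at most $M(2\rho k/\varepsilon+2)^k\le N$ cells of $\Lambda$, and they contain at most $N$ points of any translate of $\Lambda$.

For the first claim, let $\mathcal G$ consist of the functions equal to $+1$ on a union of at most $N$ cells and $-1$ elsewhere. Its VC dimension is at most $N$. Averaging a unit Gaussian density on $\mathbb R$ over intervals of length $\varepsilon/k$ changes it by at most $\varepsilon/k$ in $L^1$, because its derivative has $L^1$ norm below one. Hence averaging a mixture of unit Gaussians in $\mathbb R^k$ over cells changes it by at most $\varepsilon$ in $L^1$. The Bayes rule for the averaged class densities is constant on cells, and it has true error at most $\beta_\theta(B)+\varepsilon/2$. Rejecting the cells that miss the balls gives a member of $\mathcal G$ with error at most $\beta_\theta(B)+\varepsilon$.

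For the second claim, let $U_\theta$ be the Bayes acceptance region of the projected task $P_{\theta,0}$, intersected with its balls. Let $\mathcal G$ have acceptance regions $U_\theta+w$, for $w\in\Lambda$. By (2), taking $w$ nearest to $Bv$ gives error at most $\beta_\theta(B)+\varepsilon$. Each point lies in at most $rN$ of these regions. A point of a shattered set of size $n$ lies in at least $2^{n-1}$ of them, so $n\le1+\log_2(rN)$. □

### C.2 Proof of Theorem 4(c)

By projecting onto $(\ker L)^\perp$ we may assume that $L$ is injective. Linear features of $x$ are then linear features of $Lx$.

Suppose $w_i$ has probability $p_i$ and $\|Lw_i\|=1$, and put $b=\|\sum_ip_iw_iw_i^\top\|_{\rm op}$. The Gaussian vector $\sum_i\xi_i\sqrt{p_i}\,w_i$ has covariance at most $bI_d$. Therefore

$$1=\sum_i\|\sqrt{p_i}\,Lw_i\|^2\le\kappa^2\,\mathbb E\Big\|L\sum_i\xi_i\sqrt{p_i}\,w_i\Big\|^2\le\kappa^2b.$$

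By Lemma 8 there is $A\succeq0$ with $\operatorname{tr}A=\kappa^2$ and $\|Lw\|\le|w|_A$ for all $w$.

Let $\varphi(t)$ be $2-4\|Lt\|/K$, clipped to $[-1,1]$. It has zero loss whenever $\|Lg\|\le K/4$, so its error on $P_{\theta,0}$ is at most $16/K^2$. Both $\varphi$ and its Gaussian average are $(4/K)$-Lipschitz in $|\cdot|_A$. Apply Lemma 10 with the matrix $16A/(K\varepsilon)^2$, then Theorem 2 with $r=M=1$, and replace $\varepsilon$ by $\varepsilon/3$. □

## Appendix D. Proofs of Theorems 5 and 7

### D.1 Proof of Theorem 5

We take $I(Q)$ to be finite, since otherwise the size bound says nothing. The examples in $z$ are independent given $P$, so

$$J:=I(P;z)\le m\big(I(Q)+\log2\big).$$

Let $\nu$ be the marginal law of $z$, and let $f_P=dP^m/d\nu$. Since $f\log(1/f)\le1/e$, we have $\mathbb E(\log f_P(z))_+\le J+1$. Put $t=4(J+1)/\varepsilon$ and $q_P=P^m(f_P\le e^t)$. By Markov's inequality, $\mathbb E(1-q_P)\le\varepsilon/4$.

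Draw $z_1,\dots,z_N$ independently from $\nu$, where $N=\lceil e^t\log(2/\varepsilon)\rceil$, and let $\mathcal H=\{\mathcal A(z_1),\dots,\mathcal A(z_N)\}$.

For a task $P$, accept each $z_j$ with probability $e^{-t}f_P(z_j)\mathbf 1[f_P(z_j)\le e^t]$. The first accepted sample, if there is one, has law $P^m$ conditioned on $f_P\le e^t$. This law is within $1-q_P$ of $P^m$ in total variation. By convexity, the probability that no sample is accepted is at most

$$\exp(-Nq_Pe^{-t})\le(1-q_P)+\varepsilon/2.$$

Averaging over $P$ gives $\mathbb E\,\mathrm{er}_Q(\mathcal H)\le\eta+2\,\mathbb E(1-q_P)+\varepsilon/2\le\eta+\varepsilon$. Some outcome of $z_1,\dots,z_N$ attains this bound. □

### D.2 Proof of Theorem 7

We reserve a small part of the input space on which a hypothesis can fit the data only by naming genuine training examples. Elsewhere, the hypothesis runs the learner on the examples it has named. Put

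$$N=\lceil3m^2\varepsilon^{-3}\log(2/\varepsilon)\rceil,\qquad s=\lceil(1-\varepsilon/m)N\varepsilon\rceil\ge m.$$

*The hypothesis space.* Because inputs are atomless, $X$ has a countable Borel partition so fine that $N+1$ inputs from a random task lie in distinct cells with probability at least $1-\varepsilon$. Give each cell an independent *mark*, equal to $+1,-1,0$ with probabilities $\varepsilon,\varepsilon,1-2\varepsilon$. Give it also an independent *threshold*, uniform on $[0,1]$. Write $c(x)$ and $t(x)$ for the mark and threshold of the cell containing $x$. An example $(x,y)$ is *flagged* if $c(x)=-y$.

For a set $S$ of at least $m$ examples, let $a_S(x)$ be the average of $(1+\mathcal A(z')(x))/2$ over all ordered $m$-tuples $z'$ of distinct elements of $S$.

The space $\mathcal H$ contains a hypothesis $h_{S,U}$ for each set $S$ of exactly $s$ flagged examples and each finite labelled set $U$ of inputs with mark $0$. It is defined as follows.

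- On the inputs of $S\cup U$, it returns the stored labels.
- On other inputs with $c(x)\ne0$, it returns $c(x)$.
- On the remaining inputs, it returns $+1$ if $a_S(x)>t(x)$, and $-1$ otherwise.

*Its empirical minimizers.* The training inputs are almost surely distinct. Let $F$ be the set of flagged training examples, and suppose

$$s\le|F|\le(1+\varepsilon/m)N\varepsilon.\tag{11}$$

The hypothesis $h_{S,U}$ errs on every example in $F\setminus S$. If $S\subseteq F$ and $U$ consists of the training examples with mark $0$, it makes no other errors. The minimum number of errors is therefore $|F|-s$, and every minimizer has $S\subseteq F$.

A random $m$-tuple from $F$ lies in $S$ except with probability at most $m(1-s/|F|)\le2\varepsilon$. Hence $|a_S-a_F|\le2\varepsilon$ everywhere. Finite sets of inputs have probability zero. So, almost surely, a minimizer can err on a test example $(x,y)$ only if one of the following occurs:

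1. $c(x)\ne0$;
2. $|a_F(x)-t(x)|\le2\varepsilon$;
3. thresholding $a_F(x)$ at $t(x)$ gives the wrong label.

None of these events depends on which minimizer is chosen. It remains to bound the probability that one of them occurs or (11) fails.

*Averaging over the marks.* At a cost of $\varepsilon$ in total variation, we may give the $N+1$ examples independent marks and thresholds. Each example is then flagged with probability $\varepsilon$, independently of its value. By the Chernoff bound, (11) fails with probability at most $\varepsilon$. Events 1 and 2 have probabilities at most $2\varepsilon$ and $4\varepsilon$. Given its size, $F$ is an independent sample from $P$, so event 3 has conditional probability $\eta$.

The total is at most $\eta+8\varepsilon$. Fix marks and thresholds that attain this bound, and replace $\varepsilon$ by $\varepsilon/8$. □
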